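\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Composing Robust Estimators in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breakdown points multiply when estimators are composed. We ask how robust a composite estimator can be if each stage may pass on a short summary instead of a single estimate, and we answer this for the mean in $\R^d$ up to logarithmic factors. Suppose all but an $\eps$ fraction of the data has covariance at most $\sigma^2I$. We construct a randomized summary of $\tO(d\ell)$ bits that can be merged along any tree, withstands any fixed $\eps<1/2$, and has error $\tO(\sigma\sqrt\eps\,(d/\ell)^{1/4})$. We also show that this error is necessary, even for a composition of two estimators. For constant $\eps$, earlier mergeable summaries of this size have error of order $\sigma(d/\ell)^{1/2}$.
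The same method gives a mergeable matrix sketch whose spectral error is roughly the geometric mean of the Frequent Directions bound and the optimum. In particular, under a spectral ratio $\kappa$ the top principal component has a mergeable summary of $\tO(d+d^2/\kappa^2)$ bits, which matches a lower bound of Price and Xun.
\end{abstract}

\section{Introduction}

Large data sets are seldom analyzed in one place. Parts of the data are summarized, the summaries are summarized again, and a decision is made from whatever reaches the top. Tang and Phillips~\cite{TP16} asked what this does to robustness. They proved, under mild conditions, that the breakdown point of a composite estimator is the product of those of its stages. A long pipeline of medians can therefore be ruined by a tiny fraction of the data.

Their theorem evaluates a given pipeline. The designer of a pipeline needs to know how much of the loss is \emph{unavoidable}. On the real line almost none of it is, since the stages can pass on small mergeable quantile summaries in place of medians~\cite{ACH13}.

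In high dimensions it is not enough to keep the estimate bounded, because the bound may grow with the dimension. Suppose the inliers have variance at most $\sigma^2$ in each direction of $\R^d$. A constant fraction of outliers can move the $L_1$-median by order $\sigma\sqrt d$. Algorithmic robust statistics~\cite{DKK16,LRV16} removed this factor: with all the data in hand, an $\eps$ fraction of outliers need only cost $O(\sigma\sqrt\eps)$~\cite{DKK17,SCV18}. These estimators find outliers through their correlations with each other, and correlated outliers may lie in different branches of a pipeline. This paper determines how much of their guarantee survives composition.

\paragraph{Composition with Summaries.}
We place the data at the leaves of a tree. Each node applies an estimator to the outputs of its children and sends the result to its parent, and the root reports a point of $\R^d$. Only the length of each output is limited, to about $d\ell$ bits. Up to precision, this is the space taken by $\ell$ data points. An adversary chooses the outliers, the tree, and the placement of all points in the tree.

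\subsection{Examples of Composition in High Dimensions}

\paragraph{Medians of Medians.}
The $L_1$-median of $L_1$-medians~\cite{TP16} passes one point per stage. Its breakdown point halves at each level. Coordinate-wise medians computed from quantile summaries~\cite{ACH13} keep a breakdown point near $1/2$ at any depth. Both can have error of order $\sigma\sqrt d$.

\paragraph{Random Samples.}
A uniform sample of $\ell$ points can be maintained along any tree~\cite{ACH13}, and the root can run a modern robust estimator on it. For constant $\eps$ the error has order $\sigma\sqrt{d/\ell}$. We know of no earlier method that improves on this exponent for arbitrary trees.

\paragraph{Streams and Matrix Sketches.}
Diakonikolas, Kane, Pensia and Pittas~\cite{DKPP22} reach error $O(\sigma\sqrt\eps)$ with $\tO(d)$ memory on a stream of $\tO(d^2/\eps)$ independent draws from a contaminated distribution. Their filters are learned on early points and applied to later ones, so they cannot be built on separate parts and then merged.
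Frequent Directions~\cite{Lib13,GLPW16} can be merged. It finds the top principal component in space $\tO(d+d^2/\kappa)$, where $\kappa$ is the ratio of the two largest eigenvalues. Price and Xun~\cite{PX24} proved that mergeable summaries need $\Omega(d^2/\kappa^2)$ bits for this task. For near-linear space, this left the required ratio anywhere between about $\sqrt d$ and about $d$.

\subsection{Main Results}

Let $r\le d$ be the effective rank of the inliers, defined in Subsection~\ref{sec:def}. Up to logarithmic factors in the error and in the size, the best error of a composite estimator is
\[
\sigma\sqrt{\eps}\,\Big(1+\frac r\ell\Big)^{1/4}.
\]
So with summaries of near-linear size, composition costs a factor $d^{1/4}$. This price is paid once, however deep the pipeline is.

\begin{itemize}
\item Every composition of two estimators suffers this error on some input (Theorem~\ref{thm:lower} in Subsection~\ref{sec:two}). The proof adapts the planted-row argument of~\cite{PX24}.

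\item The main result is one summary that attains this error on all trees, for any fixed $\eps<1/2$, without knowing $\sigma$, $r$ or the tree (Theorem~\ref{thm:upper} in Subsection~\ref{sec:multi}).

\item In Section~\ref{sec:app} we apply the method to matrices. Let $\lambda$ and $F$ be the squared spectral and Frobenius errors of the best rank-$\ell$ approximation. Frequent Directions has squared error $F/\ell$, and we obtain $\tO(\lambda+\sqrt{\lambda F/\ell})$ (Theorem~\ref{thm:matrix}). This shows that the lower bound of~\cite{PX24} is tight up to logarithmic factors (Corollary~\ref{cor:pca}).
\end{itemize}

\section{Robustness of Composition in High Dimensions}

\subsection{Formal Definitions}\label{sec:def}

A \emph{data set} is a multiset $X$ of $n\le N$ points of the integer grid $\{-U,\dots,U\}^d$. We write $|\cdot|$ for Euclidean length or cardinality, and $\|\cdot\|$ for the spectral norm. A nonempty $P\subseteq X$ has mean $M_P$ and \emph{scatter matrix} $S_P=\sum_{x\in P}(x-M_P)(x-M_P)^T$.

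\paragraph{Inputs.}
Let $\sigma\ge1$ and $1\le r\le d$. An \emph{$(\eps,\sigma,r)$-input} is a data set with a hidden subset $G$ of at least $(1-\eps)n$ \emph{inliers}, whose covariance $\Sigma=S_G/|G|$ satisfies
\[
\|\Sigma\|\le\sigma^2\qquad\text{and}\qquad \tr\Sigma\le r\sigma^2 .
\]
The second condition is automatic for $r=d$, and $\sigma\geq 1$ only says that $\sigma$ is at least the grid spacing. The other points are \emph{outliers}. The goal is to estimate $\mu=M_G$. For every $G'\subseteq G$,
\begin{equation}\label{eq:subset}
\|S_{G'}\|\le n\sigma^2\qquad\text{and}\qquad \Big|\sum_{x\in G'}(x-\mu)\Big|\le\sqrt{|G'|\,n\sigma^2},
\end{equation}
where the second bound is Cauchy--Schwarz.

\paragraph{Composite Estimators.}
An \emph{$E_1$-$E_2$ estimator of size $S$} receives $X$ in groups $P_1,\dots,P_p$ and reports $E_2(E_1(P_1),\dots,E_1(P_p))$, where $E_1$ outputs $S$ bits.
A \emph{mergeable estimator of size $S$}, in the sense of~\cite{ACH13}, consists of three maps. The first turns a point into an $S$-bit summary, the second merges two summaries into one, and the third turns a summary into an estimate. It can be run on any tree, with larger degrees handled by repeated merging. In particular it gives an $E_1$-$E_2$ estimator.

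Nodes may use private coins and shared random bits, which do not count toward the size. The input and the tree are fixed before these are drawn.

\paragraph{Conventions.}
Throughout, $1\le\ell\le d$ is an integer and $L=\log_2(2Nd)$. The notation $\tO$ hides powers of $\log(2NdU)$. We fix a margin $0<\gamma<1/8$. The letter $C$, the symbol $\lesssim$ and the $O$-notation involve constants that depend only on $\gamma$. \emph{With high probability} (w.h.p.) means with probability at least $1-2^{-cL}$, where $c$ can be made any constant by enlarging the others.

\subsection{The Limits of $E_1$-$E_2$ Estimators}\label{sec:two}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge10$, $\ell\le r\le d$ and $0<\eps<1/2$. For some $\sigma\ge1$ and some $n,U\le\mathrm{poly}(d/\eps)$, every $E_1$-$E_2$ estimator of size $d\ell$ has an $(\eps,\sigma,r)$-input, split into equal groups, on which its error is at least
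\[
c\,\sigma\sqrt\eps\,(r/\ell)^{1/4}
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
Set $p=\lceil\sqrt{r/\ell}\,\rceil$ and $K=10\ell p$, so that $pK\le40r$. Let $q$ be the least prime that is at least $\max(K,1/\eps)$, and let $b=\lfloor\eps q\rfloor$. Then $\eps/2\le b/q\le\eps$. For $1\le s\le K$ and $t=(t_1,t_2)\in\mathbb F_q^2$ define
\[
f_s(t)=\begin{cases}q-b&\text{if }t_1+st_2\in\{0,\dots,b-1\},\\-b&\text{otherwise.}\end{cases}
\]
For uniform $t$ these variables are pairwise independent, with mean $0$ and variance $b(q-b)$.

Draw $g$ uniformly from $\{\pm1\}^d$. For each group $i\le p$, draw a uniform index $J_i\le K$ and set $\xi_{i,J_i}=g$. Let the other vectors $\xi_{i,s}$ be independent and uniform in $\{\pm1\}^d$. Group $i$ consists of the $q^2$ points
\[
x_{i,t}=\sum_{s=1}^Kf_s(t)\,\xi_{i,s},\qquad t\in\mathbb F_q^2 .
\]
Its inliers are the points with $f_{J_i}(t)=-b$, a fraction $1-b/q$ of the group. By pairwise independence their mean is $-bg$ in every group, so $\mu=-bg$.

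Let $\Xi$ have the rows $\xi_{i,s}$ with $s\ne J_i$. For an inlier, $x_{i,t}-\mu=\sum_{s\ne J_i}f_s(t)\xi_{i,s}$. Summing the outer products of the right side over all $t$ gives
\[
\Sigma\preceq\frac{b(q-b)}{(1-b/q)\,p}\,\Xi^T\Xi=\frac{bq}{p}\,\Xi^T\Xi .
\]
The matrix $\Xi$ has independent signs and at most $40r\le 40d$ rows. So $\|\Xi\|_F^2\le40rd$, and $\|\Xi\|^2\le C_1d$ with probability at least $0.99$ for an absolute constant $C_1\ge40$~\cite{Ver18}. In that event we have an $(\eps,\sigma,r)$-input with $\sigma^2=C_1bqd/p$.

Fix the coins of the estimator and let $O_i=E_1(P_i)$. This is a function of $\xi_{i,1},\dots,\xi_{i,K}$, which are independent of each other and of $J_i$. Hence the mutual information, in bits, satisfies
\[
I(g;J_i,O_i)=I(g;O_i\mid J_i)=\frac1K\sum_{s=1}^KI(\xi_{i,s};O_i)\le\frac{d\ell}K .
\]
The pairs $(J_i,O_i)$ are independent given $g$, so $I(g;O_1,\dots,O_p)\le pd\ell/K=d/10$.

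If the output $\hat\mu$ is within $b\sqrt d/4$ of $\mu$, then the signs of $-\hat\mu$ differ from $g$ in at most $d/16$ places. A Hamming ball of this radius has at most $2^{0.34d}$ elements. By Fano's inequality the event has probability at most $(d/10+1)/(0.66d)<1/3$. So with probability above $0.65$ the input is valid and the error exceeds
\[
\frac{b\sqrt d}{4}=\frac\sigma4\sqrt{\frac{bp}{C_1q}}\ \ge\ c\,\sigma\sqrt\eps\,(r/\ell)^{1/4}.
\]
Averaging over the inputs gives one input as claimed.
\end{proof}

\begin{remark}
The bound also holds for deeper trees built on these groups, since further stages can be absorbed into $E_1$ or $E_2$. For $r<\ell$, the matching bound $\Omega(\sigma\sqrt\eps)$ holds with no limit on size. Put $\eps n$ points at one location at distance $\sigma/\sqrt\eps$ from the origin, and the rest at the origin. The far points may or may not be inliers.
\end{remark}

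\subsection{Three Mergeable Tools}\label{sec:tools}

The construction uses three known devices, which we prove in the form we need.

\paragraph{Projection.}
Given an integer $k\geq 1$, let $\Pi$ be a $k'\times d$ matrix of independent random entries $\pm1/\sqrt{k'}$, where $k'=\lceil C(k+L)\rceil$. On any fixed subspace of dimension at most $k+1$, it changes all lengths by at most a factor $2$ w.h.p.~\cite{CW09,Ver18}. The following extension is standard; compare~\cite{CNW16}.

\begin{lemma}\label{lem:proj}
Fix $u\in\R^d$ and a matrix $H$ with $d$ columns, and let $\eta=\|H\|_F/\sqrt k$. W.h.p., for all scalars $s$ and vectors $a$, the vector $y=su+H^Ta$ satisfies
\[
|y|\le2|\Pi y|+5\eta|a|\qquad\text{and}\qquad|\Pi y|\le2|y|+4\eta|a| .
\]
\end{lemma}

\begin{proof}
Split the singular value decomposition as $H=H_1+H_2+\cdots$, taking $k$ singular values at a time in decreasing order. W.h.p.\ $\Pi$ has distortion at most $2$ on the span of $u$ and the rows of $H_1$, and on the row space of each $H_j$. For $j\ge2$ we have $\|H_j\|^2\le\|H_{j-1}\|_F^2/k$. The column spaces of the $H_j$ are orthogonal, so Cauchy--Schwarz gives $\sum_{j\ge2}|H_j^Ta|\le\eta|a|$. Thus $y_1=su+H_1^Ta$ has $|y-y_1|\le\eta|a|$ and $|\Pi(y-y_1)|\le2\eta|a|$. Both claims now follow from $|y_1|/2\le|\Pi y_1|\le2|y_1|$.
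\end{proof}

\paragraph{Buckets.}
This is the median of means, taken in many directions as in~\cite{LM19}. A \emph{bucket} of rate $q$ includes each point independently with probability $q$, and stores the count and the sum of its points. Buckets merge by addition. For each power of two $1\le t\le2N$, keep $s$ independent buckets of rate $\gamma/(2t)$. Let $\mathrm{med}_t(v)$ be the median of $\langle w,v\rangle$ over the means $w$ of the nonempty ones, or $0$ if all are empty.

\begin{lemma}\label{lem:bucket}
Let $P$ consist of $m$ points of $\R^D$. Let $G'\subseteq P$ satisfy $\|S_{G'}\|\lesssim\lambda$ and omit $b\le(1/2-\gamma)m$ points. If $b\le t\le2m$, then w.h.p.
\[
|\mathrm{med}_t(v)-\langle M_{G'},v\rangle|\lesssim\sqrt{t\lambda}/m
\]
for all unit vectors $v$ when $s\ge C(D+L)$, and for all unit vectors in a fixed finite set $V$ when $s\ge C(\log|V|+L)$.
\end{lemma}

\begin{proof}
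Let $q=\gamma/(2t)$. A bucket is nonempty with probability at least $qm/(1+qm)\gtrsim1$. Given that it is nonempty, it meets $P\setminus G'$ with probability at most $b/m+qb\le1/2-\gamma/2$.

Suppose it is nonempty and lies in $G'$. Given its size $j$ it is a uniform $j$-subset of $G'$, so $\E\langle w-M_{G'},v\rangle^2\lesssim\lambda/(|G'|j)$. For a binomial variable $j$, the inequality $1/j\le2/(j+1)$ gives $\E[1/j\mid j\ge1]\le2/(q|G'|)$. So the second moment is $O(t\lambda/m^2)$.

By Chebyshev's inequality, the mean of a nonempty bucket lies in the slab $|\langle w-M_{G'},v\rangle|\le C\sqrt{t\lambda}/m$ with probability at least $1/2+\gamma/4$. W.h.p.\ there are $\Omega(s)$ nonempty buckets, and each slab in question contains more than half of their means. For finite $V$ this is Hoeffding's inequality. For all $v$ it is the Vapnik--Chervonenkis inequality, since slabs have VC dimension $O(D)$.
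\end{proof}

\paragraph{Trimming.}
We need to discard points far from a center that is not yet known. We do so by running the Misra--Gries summary~\cite{MG82,ACH13} on locality-sensitive labels~\cite{DIIM04}. To \emph{trim at radius $\rho$}, set $\omega=CL^2\rho$. Draw $\Theta(L)$ shared sign vectors $g_i$ and uniform shifts $u_i\in[0,\omega]$. The \emph{label} of a point $x$ is the tuple of integers $\lfloor(\langle g_i,x\rangle+u_i)/\omega\rfloor$.

A \emph{table} holds at most $K=\lceil1/\gamma\rceil$ labels, each with a counter and an attached mergeable summary. A weighted point starts as a table with one label, whose counter is its weight. To merge two tables, add the counters and merge the attached summaries of equal labels. While more than $K$ labels remain, take $K+1$ of them and subtract their smallest counter from each. A label whose counter reaches zero is deleted together with its summary.

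\begin{lemma}\label{lem:trim}
Fix at most $N$ weighted points, a merge tree, and a center $c$. Let $D$ be the set of points in the summary attached at the root to the label of $c$, and let $w_{\rm far}$ be the weight of all points farther than $\rho$ from $c$. With probability at least $0.98$, all of $D$ lies within $O(L^2\rho)$ of $c$, and the points within $\rho$ of $c$ that are missing from $D$ weigh at most $\gamma w_{\rm far}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, w.h.p.\ $|\langle g_i,x-c\rangle|\lesssim L\rho$ for all $i$ and all given $x$ within $\rho$ of $c$. With probability $0.99$ no $\langle g_i,c\rangle+u_i$ is that close to a multiple of $\omega$. Then all these points share the label of $c$. If $|x-c|\ge2\omega$, then $|\langle g_i,x-c\rangle|\ge\omega$ with probability at least $3/16$ by the Paley--Zygmund inequality. So w.h.p.\ no such point has the label of $c$.

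A counter never exceeds the weight in its attached summary. So the missing weight with the label of $c$ is at most the total subtracted from counters of that label. Each unit subtracted there comes with $K$ units subtracted from other labels, whose points weigh at most $w_{\rm far}$ in total.
\end{proof}

Note that $D$, and the order in which its points are merged, do not depend on the contents of the attached summaries.

\subsection{Multi-level Composition}\label{sec:multi}

\begin{theorem}\label{thm:upper}
There is a mergeable estimator of size $\tO(d\ell)$, depending only on $d,\ell,N,U,\gamma$ and $\eps\le1/2-4\gamma$, with the following property. On every $(\eps,\sigma,r)$-input and every tree, its output satisfies w.h.p.
\[
|\hat\mu-\mu|\ \lesssim\ L^4\,\sigma\sqrt\eps\,\Big(1+\frac r\ell\Big)^{1/4}.
\]
\end{theorem}

The idea is to let the tree cut the data into about $R$ batches. A batch carries a $1/R$ share of the trace, so a projection to $r/R$ dimensions is enough to decide how its mean should be corrected. The correction is a linear combination of the data. We evaluate it on about $r/R$ stored vectors, of which only a $1/R$ share of the coordinates is kept.

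The errors of the $R$ corrections may all point the same way, which costs a factor $\sqrt R$. The error from the missing coordinates is larger in each batch, but it is independent across batches, so it also costs $\sqrt R$ in total. The space is $(r/R)(d/R)$, which equals $d\ell$ when $R=\sqrt{r/\ell}$.

\begin{proof}
We keep the exact count and sum of $X$, and return the mean if $\eps n<1$. So assume $\eps n\ge1$. We may also assume $\sigma^2\le dU^2$, since $\tr\Sigma\le dU^2$.

We first describe a summary with three parameters $\lambda,R,\theta$. They are powers of two, with $1\le\lambda,\theta\le\mathrm{poly}(NdU)$ and $1\le R\le2\sqrt{1+d/\ell}$. Set $k=R\ell$, so $k^2\le8d\ell$, and draw $\Pi$ for this $k$. Call the parameters \emph{correct} if
\[
1\le\frac{\lambda}{n\sigma^2}\le2,\qquad 1\le\frac{R}{\sqrt{1+r/\ell}}\le2,\qquad 1\le\frac{\theta^2\,\gamma\eps n}{\lambda}\le4 .
\]
The summary returns $O(1)$ candidates. We show that for correct parameters, with probability at least $0.9$, one of them is within $O(L^4\sigma\sqrt{\eps R})$ of $\mu$. The last step removes the parameters.

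\paragraph{Step 1: forming batches.}
Trim the data, with unit weights, at radius $\rho_1=\theta\sqrt{Rk}$. The summary attached to a label consists of at most one \emph{open batch} and an \emph{inner table}, which collects closed batches. A single point is an open batch.

To merge two such summaries, first merge their inner tables. If both have open batches $P_1$ and $P_2$, unite them when $\tr S_{P_1\cup P_2}\le k\lambda$, and otherwise close both. The root closes the last open batch. Thus every batch $P$ has $\tr S_P\le k\lambda$.

Write $n_P=|P|$. As in the pairwise formula for the variance~\cite{CGL83}, uniting $P_1$ and $P_2$ creates a \emph{contrast}
\[
h=\sqrt{\frac{n_{P_1}n_{P_2}}{n_{P_1}+n_{P_2}}}\;(M_{P_1}-M_{P_2}).
\]
Let $H_P$ have as its rows the $n_P-1$ contrasts created in building $P$. As combinations of the points of $P$, their coefficient vectors form an orthonormal basis of the vectors with sum zero. So $H_P^TH_P=S_P$. Moreover, any $\sum_{x\in P}c_xx$ with $\sum_x c_x=0$ equals $H_P^Ta$ for some $a$ with $|a|=|c|$.

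An open batch $P$ stores:
\begin{itemize}
\item the values $n_P$, $M_P$, $\tr S_P$ and $Q_P=\Pi S_P\Pi^T$;
\item the buckets of the projected points $\Pi x$, with $s=\lceil C(k'+L)\rceil$;
\item a random part of $H_P$, chosen as follows.
\end{itemize}
A new contrast $h$ is retained with probability $\pi=\min(1,|h|^2/\lambda)$. If it is retained, we store $\Pi h$ and $|h|^2$, and we store each coordinate of $h$ independently with probability $\pi'=\min(1,\max(1,|h|^2/\lambda)/R)$. Let $\tilde h$ consist of the stored coordinates divided by $\pi\pi'$, with zeros elsewhere. Since $\pi\pi'=\min(1,|h|^2/(R\lambda))$,
\begin{equation}\label{eq:sparse}
\E\tilde h=h\qquad\text{and}\qquad\E|\tilde h-h|^2\le R\lambda .
\end{equation}
Let $\tilde H_P$ have the rows $\tilde h$. No decision of the algorithm will depend on these coins.

\paragraph{Step 2: closing a batch.}
We first estimate in the projection, adapting to the number of outliers by Lepski's method~\cite{Lep90}. Let $\mathcal K_0=\{\Pi M_P\}$. For powers of two $1\le t\le n_P$ let
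\[
\mathcal K_t=\big\{z\in\R^{k'}:\ |\langle z,v\rangle-\mathrm{med}_t(v)|\le C\sqrt{t\lambda}/n_P\text{ for all unit }v\big\}.
\]
Take the least $t$ for which $\bigcap_{t'\ge t}\mathcal K_{t'}$ is nonempty, and let $z$ be a point of this set. If there is no such $t$, let $z=\Pi M_P$.

Next we lift $z$ to $\R^d$, in the manner of calibration estimators in survey sampling~\cite{DS92}. Put
\[
\zeta=(Q_P+\lambda I)^{-1}(z-\Pi M_P)\qquad\text{and}\qquad a_P=H_P\Pi^T\zeta .
\]
Then $a_P$ is the minimizer over $a$ of
\begin{equation}\label{eq:ridge}
|\Pi(M_P+H_P^Ta)-z|^2+\lambda|a|^2 .
\end{equation}
If $|a_P|^2=\zeta^TQ_P\zeta$ exceeds $C_0/n_P$, for a large constant $C_0$, reset $\zeta$ and $a_P$ to zero. Define
\[
y_P=M_P+H_P^Ta_P\qquad\text{and}\qquad\tilde y_P=M_P+\tilde H_P^Ta_P .
\]
The algorithm cannot compute $y_P$. It can compute $\Pi y_P=\Pi M_P+Q_P\zeta$. It can also compute $\tilde y_P=M_P+\sum_h\langle\Pi h,\zeta\rangle\tilde h$, where the sum is over retained contrasts.

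The inner table trims the points $\Pi y_P$, with weights $n_P$, at radius $\rho_2=CL^2\theta\sqrt R$. It uses its own independent labels. The summary attached to an inner label is the pair $(\sum n_P,\ \sum n_P\tilde y_P)$ over the batches that it contains. At the root, each inner label of each outer label gives the candidate $\sum n_P\tilde y_P/\sum n_P$.

\paragraph{Step 3: the size.}
Apart from contrasts, a summary holds $\tO(d+k^2)=\tO(d\ell)$ numbers. The contrasts of a batch take independent amounts of space, each $O(d+k')$. Their expected total is
\[
O\big((k'+d/R)\,\tr S_P/\lambda\big)=O(kk'+d\ell).
\]
At most $2n$ batches are ever formed. By Chernoff's bound, w.h.p.\ each of them uses $\tO(d\ell)$ numbers. We abandon the summary if this limit is exceeded, and analyze it below as if there were no limit.

An open batch is determined exactly by integers of $O(\log(2NdU))$ bits. The vectors $n_P\tilde y_P$ have length $\mathrm{poly}(NdU)$, and we round their entries to multiples of $1/(Nd)$. This changes any sum of them by at most $1$. So the size is $\tO(d\ell)$ bits.

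\paragraph{Step 4: there are few batches.}
From now on the parameters are correct, so $\tr S_G\le r\lambda\le Rk\lambda$. Hence at most $\gamma\eps n$ inliers are farther than $\rho_1$ from $\mu$. Apply Lemma~\ref{lem:trim} with center $\mu$, where $w_{\rm far}\le2\eps n$. The resulting set $D$ misses at most $3\gamma\eps n$ inliers, and
\[
\sum_{x\in D}|x-\mu|^2\ \lesssim\ Rk\lambda+\eps n\,L^4\rho_1^2\ \lesssim\ L^4Rk\lambda .
\]
We condition on the outer labels, which fixes $D$ and its partition into batches. When two batches are closed together, their union contributes more than $k\lambda$ to the sum above. These unions are disjoint, so the number $B$ of batches in $D$ satisfies
\begin{equation}\label{eq:B}
B\lesssim L^4R .
\end{equation}

Let $b_P$ be the number of outliers in $P$, and call $P$ \emph{sound} if $b_P\le(1/2-\gamma)n_P$. An unsound batch has $n_P\le3b_P$, so the unsound batches hold at most $3\eps n$ points. Also, $D$ has at least $(1/2+2\gamma)n$ inliers, while the inlier fraction of an unsound batch is below $1/2+\gamma$. So the sound batches hold at least $2\gamma n$ points.

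\paragraph{Step 5: the error of one batch.}
Apply Lemma~\ref{lem:proj} to each batch with $H=H_P$ and $u=M_P-\mu$, so that $\eta\le\sqrt\lambda$. Since $|a_P|^2\le C_0/n_P$, w.h.p.\ every batch satisfies
\begin{equation}\label{eq:all}
|y_P-\mu|\lesssim|\Pi(y_P-\mu)|+\sqrt{\lambda/n_P},\qquad
|\Pi(y_P-\mu)|\lesssim|y_P-\mu|+\sqrt{\lambda/n_P}.
\end{equation}

Now let $P$ be sound, and let $\mu_P=M_{P\cap G}$. The matrix with rows $x-\mu_P$, for $x\in P\cap G$, has squared spectral norm at most $\lambda$ by~\eqref{eq:subset}. Its squared Frobenius norm is at most $\tr S_P\le k\lambda$. By Lemma~\ref{lem:proj}, the scatter matrix of the projected inliers of $P$ has norm at most $36\lambda$ w.h.p. Lemma~\ref{lem:bucket} then shows that $\Pi\mu_P\in\mathcal K_t$ for all $t\ge b_P$; for $t=b_P=0$ this is trivial. The least such $t$ is at most $2b_P$, and the corresponding set $\mathcal K_t$ also contains $z$. Its diameter is $O(\sqrt{t\lambda}/n_P)$, so
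\[
|z-\Pi\mu_P|\lesssim\sqrt{\lambda b_P}/n_P .
\]

The difference $\mu_P-M_P$ is a combination of the points of $P$ whose coefficients sum to zero. Thus $\mu_P=M_P+H_P^Ta^*$ with
\[
|a^*|^2=\frac1{n_P-b_P}-\frac1{n_P}\le\frac{2b_P}{n_P^2}.
\]
So~\eqref{eq:ridge} is $O(\lambda b_P/n_P^2)$ at $a^*$, and therefore also at its minimizer. In particular there is no reset, if $C_0$ is large enough, and $|\Pi(y_P-\mu_P)|\lesssim\sqrt{\lambda b_P}/n_P$. Applying Lemma~\ref{lem:proj} to $y_P-\mu_P=H_P^T(a_P-a^*)$, we obtain for sound $P$
\begin{equation}\label{eq:sound}
n_P^2|a_P|^2\lesssim b_P\qquad\text{and}\qquad n_P|y_P-\mu_P|\lesssim\sqrt{\lambda b_P}.
\end{equation}
By~\eqref{eq:subset} we have $|\mu_P-\mu|^2\le2\lambda/n_P$. With~\eqref{eq:all} and~\eqref{eq:sound} this gives
\begin{equation}\label{eq:energy}
\sum_{P\text{ sound}}n_P\big(|y_P-\mu|^2+|\Pi(y_P-\mu)|^2\big)\lesssim B\lambda .
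\end{equation}

\paragraph{Step 6: the error of the average.}
Take the constant in $\rho_2$ large. By~\eqref{eq:B} and~\eqref{eq:energy}, the sound batches with $|\Pi(y_P-\mu)|>\rho_2$ then weigh at most $\gamma\eps n$. Apply Lemma~\ref{lem:trim} to the inner table with center $\Pi\mu$, where $w_{\rm far}\le\min(n,4\eps n)$. Let $\mathcal F$ be the resulting family of batches. The sound batches outside $\mathcal F$ weigh at most $\min(3\gamma n/2,\,5\gamma\eps n)$. In particular $\mathcal F$ weighs at least $\gamma n/2$.

Put $T=L^4\sqrt{R\lambda\eps n}$, so that $\sqrt{B\lambda\eps n}\lesssim T$. We bound $\sum_{P\in\mathcal F}n_P(y_P-\mu)$ in three parts.

First consider the sum over \emph{all} sound batches, and write
\[
n_P(y_P-\mu)=n_P(y_P-\mu_P)+b_P(\mu_P-\mu)+\sum_{x\in P\cap G}(x-\mu).
\]
The first two terms have length $O(\sqrt{\lambda b_P})$, and $\sum_P\sqrt{\lambda b_P}\le\sqrt{B\lambda\eps n}$. The third terms together cover all but $O(\eps n)$ inliers. Since $\sum_{x\in G}(x-\mu)=0$, their total has length $O(\sqrt{\lambda\eps n})$ by~\eqref{eq:subset}.

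Second, we remove the sound batches outside $\mathcal F$. They weigh $O(\eps n)$, so by~\eqref{eq:energy} and Cauchy--Schwarz they contribute $O(\sqrt{B\lambda\eps n})$.

Third, we add the unsound batches in $\mathcal F$. They weigh at most $3\eps n$ and satisfy $|\Pi(y_P-\mu)|\lesssim L^2\rho_2$. By~\eqref{eq:all} they contribute $O(\eps nL^2\rho_2+\sqrt{B\lambda\eps n})$. All three parts are $O(T)$.

It remains to replace $y_P$ by $\tilde y_P$. The family $\mathcal F$ and the vectors $a_P$ do not depend on the coins that sample the contrasts. Taking the expectation over those coins, \eqref{eq:sparse} and~\eqref{eq:sound} give
\[
\E\Big|\sum_{P\in\mathcal F}n_P(\tilde y_P-y_P)\Big|^2\le R\lambda\sum_{P\in\mathcal F}n_P^2|a_P|^2
\lesssim R\lambda\Big(\sum_{P\text{ sound}}b_P+\sum_{P\text{ unsound}}n_P\Big)\lesssim R\lambda\eps n .
\]
So this error is $O(T)$ with probability $0.98$, and the rounding error is at most $1\le T$. Dividing by the weight of $\mathcal F$, its candidate is within $O(T/n)=O(L^4\sigma\sqrt{\eps R})$ of $\mu$. All the events used hold together with probability at least $0.9$.

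\paragraph{Step 7: choosing a candidate.}
Run $\Theta(L)$ independent copies for every choice of $(\lambda,R,\theta)$. This multiplies the size by $\tO(1)$, and w.h.p.\ some candidate $c^*$ has the accuracy just proved.

Let $V$ be the set of unit directions between pairs of distinct candidates. Keep independent buckets of the original points, with $s=\tO(1)$ large enough for any set of this size. They take $\tO(d)$ bits. For the power of two $t\in[\eps n,2\eps n)$, Lemma~\ref{lem:bucket} gives $|\mathrm{med}_t(v)-\langle\mu,v\rangle|\le\delta$ on $V$ w.h.p., where $\delta\lesssim\sigma\sqrt\eps$.

Output the candidate $\hat\mu$ that minimizes $\max_{v\in V}|\langle\hat\mu,v\rangle-\mathrm{med}_t(v)|$. For $c^*$ this maximum is at most $|c^*-\mu|+\delta$, so the same holds for $\hat\mu$. Using the direction between them, $|\hat\mu-c^*|\le2|c^*-\mu|+2\delta$. The theorem follows because $R\le2\sqrt{1+r/\ell}$.
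\end{proof}

\begin{remark}
The error bound involves neither the depth of the tree nor $U$, so it does not depend on how far away the outliers are. In this sense the breakdown point is at least $1/2-4\gamma$ at every depth. There is no conflict with the product rule of~\cite{TP16}, which concerns stages whose output can be steered to any value once they break down. Here a fully corrupted subtree still reports its true size.
\end{remark}

\section{Applications}\label{sec:app}

The method of Theorem~\ref{thm:upper} chooses linear combinations in a projection and evaluates them on sparse copies of the data. It also improves mergeable summaries for problems without outliers.

\subsection{Application 1: Low-Rank Approximation}

Let the data be the rows of a matrix $A$, with singular values $s_1\ge s_2\ge\cdots$ and $s_j=0$ beyond its rank. Put
\[
\lambda_0=\max(1,s_{\ell+1}^2),\qquad F=\sum_{j>\ell}s_j^2,\qquad\Delta=\lambda_0+\sqrt{\lambda_0F/\ell}\,.
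\]

Frequent Directions~\cite{Lib13,GLPW16} keeps a sketch $A_{\rm fd}$ with $2\ell$ rows. To merge two sketches, it stacks them and subtracts the $2\ell$-th squared singular value $\delta$ from all squared singular values, stopping at zero. This multiplies the stack on the left by a matrix of norm at most one. On any tree, $E=A^TA-A_{\rm fd}^TA_{\rm fd}$ satisfies
\begin{equation}\label{eq:fd}
E\succeq0,\qquad\|E\|\le F/\ell,\qquad\tr E\le2F .
\end{equation}
Indeed, $\|E\|\le\sum\delta$ and $2\ell\sum\delta\le\tr E\le F+\ell\|E\|$. The next theorem replaces $F/\ell$ by $\Delta$, which is much smaller when the spectrum has a long flat tail.

\begin{theorem}\label{thm:matrix}
There is a mergeable summary of size $\tO(d\ell)$ that returns a matrix $\hat A$ with $4\ell$ rows such that, on every input and every tree, w.h.p.
\[
|Av|\le2|\hat Av|+O(L\sqrt\Delta)\qquad\text{and}\qquad|\hat Av|\le2|Av|+O(L\sqrt\Delta)
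\]
for all unit vectors $v$. Consequently, for each $j\le\ell$, the projector $V_j$ onto the top $j$ right singular vectors of $\hat A$ satisfies $\|A-AV_j\|\le4s_{j+1}+O(L\sqrt\Delta)$.
\end{theorem}

\begin{proof}
We use the matrix Bernstein inequality~\cite{Tro12} in the following form. Let $X_i$ be independent mean-zero matrices of dimensions $\mathrm{poly}(Nd)$ with $\|X_i\|\le a$. If $\sum\E X_iX_i^T$ and $\sum\E X_i^TX_i$ have norm at most $\nu$, then $\|\sum X_i\|\lesssim\sqrt{\nu L}+aL$ w.h.p.

Run Frequent Directions on $A$. At each merge, emit at most $4\ell$ rows whose Gram matrix is the part just removed. The matrix $A'$ of all emitted rows has $A'^TA'=E$. So $\|A'\|_F^2\le2F$, and its $(\ell+1)$-th singular value is at most $s_{\ell+1}$. For each pair $(\lambda,R)$ as in Theorem~\ref{thm:upper}, with $k=R\ell$, we process the emitted rows as follows.

\paragraph{Sampling rows.}
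Keep each row $x$ with probability $\pi=\min(1,CL|x|^2/\lambda)$, and scale it by $\pi^{-1/2}$. Call the resulting matrix $Y$. Each of its rows has squared length at least $\lambda/(CL)$. Apply Bernstein's inequality to $Y^TY-E$ after conjugating by $(E+\lambda I)^{-1/2}$, with $a=\nu=1/(CL)$, and apply its scalar case to $\|Y\|_F^2$. This gives w.h.p.
\begin{equation}\label{eq:rows}
\tfrac12(E+\lambda I)\preceq Y^TY+\lambda I\preceq\tfrac32(E+\lambda I),\qquad\|Y\|_F^2\lesssim F+\lambda .
\end{equation}

\paragraph{Sampling entries.}
Replace each row $y$ of $Y$ by $\Pi y$, $|y|^2$ and a sparse vector $\tilde y$, formed as in~\cite{AM07}. Entry $y_i$ is kept with probability $\pi_i=\min(1,\,1/R+dy_i^2/(R\lambda))$ and divided by $\pi_i$. The entries of $\tilde Y-Y$ are independent and have mean zero. They have variance at most $R\lambda/d$ and absolute value at most $R\sqrt{\lambda/d}\lesssim\sqrt\lambda$. Write $Z=Y\Pi^T$. We also maintain $Z^TZ$ and $\|Y\|_F^2$.

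\paragraph{Batches.}
Form batches of rows as before, uniting two open batches when their union has squared Frobenius norm at most $k\lambda$ and closing both otherwise. There are $B\lesssim1+\|Y\|_F^2/(k\lambda)$ batches. Each has $O(kL)$ rows, and w.h.p.\ $O(d\ell L)$ stored entries of $\tilde Y$. As before, we abandon a summary that exceeds this.

To close a batch $P$, let $W_P$ hold the top $\ell$ left singular vectors of the block $Z_P$, or all of them if there are fewer. Insert $W_P^TZ_P$ into a second Frequent Directions sketch. Carry $W_P^T\tilde Y_P$ along, and apply to it every stacking and left multiplication made by that sketch. The root obtains $W^TZ$ and $W^T\tilde Y$ for a matrix $W$ with $2\ell$ columns and $\|W\|\le1$. This matrix does not depend on the sampling of entries. The root computes
\[
\Gamma=\|Z^T(I-WW^T)Z\|\qquad\text{and}\qquad\hat\Delta=\Gamma+\|Y\|_F^2/k+R\lambda .
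\]
It selects the pair $(\lambda,R)$ with the least $\hat\Delta$, and stacks $A_{\rm fd}$ on that pair's $W^T\tilde Y$ to form $\hat A$.

\paragraph{Every pair has error $O(L\hat\Delta^{1/2})$.}
Apply Lemma~\ref{lem:proj} with $H=Y$ to the vectors $a=(I-WW^T)^{1/2}w$ with $|w|=1$. It gives $\|Y^T(I-WW^T)^{1/2}\|\le2\sqrt\Gamma+5\|Y\|_F/\sqrt k$. Hence for unit $v$,
\begin{equation}\label{eq:W}
|W^TYv|^2\le|Yv|^2\le|W^TYv|^2+O(\hat\Delta).
\end{equation}
The matrix $W^T(\tilde Y-Y)$ is a sum of independent terms of norm $O(\sqrt\lambda)$, one for each entry of $Y$. Its two variance matrices have norms at most $R\lambda\|W\|^2$ and $(R\lambda/d)\|W\|_F^2$. Both are at most $2R\lambda$, so $\|W^T(\tilde Y-Y)\|\lesssim L\sqrt{R\lambda}$ w.h.p. Combine this with \eqref{eq:rows}, \eqref{eq:W} and $|Av|^2=|A_{\rm fd}v|^2+v^TEv$. We obtain both inequalities of the theorem with $\hat\Delta$ in place of $\Delta$.

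\paragraph{Some pair has $\hat\Delta\lesssim\Delta$.}
Take $\lambda_0\le\lambda\le2\lambda_0$ and $1\le R/\sqrt{1+F/(\lambda\ell)}\le2$, which is allowed because $F\le d\lambda$. Then $R\lambda\lesssim\Delta$, $\|Y\|_F^2/k\lesssim R\lambda$ and $B\lesssim R$. It remains to bound $\Gamma$.

Write $Y=Y'+Y''$, where $Y'$ is the projection of the rows onto the top $\ell$ right singular vectors of $Y$. By~\eqref{eq:rows}, $\|Y''\|^2\lesssim\lambda$. Each block $Y''_P$ has squared Frobenius norm $O(k\lambda)$, either by the batch rule or because it is a single row. So $\|Y''_P\Pi^T\|^2\lesssim\lambda$ w.h.p.\ by Lemma~\ref{lem:proj}.

This has two consequences. First, the $(\ell+1)$-th squared singular value of $Z_P$ is $O(\lambda)$. So closing all batches removes a matrix of norm $O(B\lambda)$ from $Z^TZ$. Second, the stack of all $W_P^TZ_P$ is within squared Frobenius distance $O(B\ell\lambda)$ of the stack of all $W_P^TY'_P\Pi^T$, which has rank at most $\ell$. By~\eqref{eq:fd}, the second sketch removes a further $O(B\lambda)$ in norm. Hence $\Gamma\lesssim R\lambda$.

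\medskip
We have stored $\tO(d\ell)$ numbers. Rounding them to $O(\log(2NdU))$ bits perturbs each merge by an inverse polynomial amount, and later merges only apply contractions. The total effect on the relations above is absorbed by $\lambda\ge1$.

Finally, the second inequality of the theorem and the min-max principle bound the $(j+1)$-th singular value of $\hat A$ by $2s_{j+1}+O(L\sqrt\Delta)$. The first inequality, applied on the kernel of $V_j$, then bounds $\|A-AV_j\|$.
\end{proof}

\subsection{Application 2: The Top Principal Component}

Suppose $A\neq0$ and $s_1^2\ge\kappa s_2^2$ for a known $\kappa>1$. The task is to find a unit vector $v$ with $\sin^2(v,v_1)\le0.1$, where $v_1$ is the top right singular vector of $A$. Price and Xun~\cite[Theorem 1.3]{PX24} showed that mergeable summaries need $\Omega(d^2/\kappa^2)$ bits for it.

\begin{corollary}\label{cor:pca}
A mergeable summary of size $\tO(d+d^2/\kappa^2)$ solves this task w.h.p.
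\end{corollary}

\begin{proof}
Let $C$ be a large constant. We may assume $\kappa\le CL^2\sqrt d$, since the size is already $\tO(d)$ at that value. Multiplying the data by $\lceil\sqrt\kappa\,\rceil$ ensures $\lambda_0\le s_1^2/\kappa$. Set $\ell=\lceil C^2L^4d/\kappa^2\rceil$. If $\ell>d$, store $A^TA$ exactly.

Otherwise use Theorem~\ref{thm:matrix}, and let $v$ be the top right singular vector of $\hat A$. Since $F\le d\lambda_0$, both $s_2^2$ and $\Delta$ are at most $2(s_1^2/\kappa)\sqrt{d/\ell}\le2s_1^2/(CL^2)$. Therefore $s_1^2\sin^2(v,v_1)\le\|A-Avv^T\|^2\lesssim s_1^2/C$.
\end{proof}

Up to logarithmic factors, the spectral ratio at which mergeable summaries of near-linear size become possible is thus $\sqrt d$.

\section{Discussion}

The exponential decay of the breakdown point in a pipeline can be avoided in every dimension. What cannot be avoided is a polynomial loss in accuracy. It is already present with two stages, and further stages add nothing to it beyond logarithmic factors. We close with the limits of these results.

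\paragraph{On randomness.}
Theorems~\ref{thm:upper} and~\ref{thm:matrix} assume that the data are fixed before the shared bits are drawn, and that all nodes follow the algorithm. Theorem~\ref{thm:lower} covers randomized estimators, so the bounds match in this model. We do not know whether a deterministic mergeable estimator can reach the exponent $1/4$.

\paragraph{Running time.}
We have bounded only the size of the summaries. All steps are sampling and linear algebra, except for the choice of $z$ in Step~2. That step is an ordinary robust mean problem on stored bucket means, so efficient estimators with breakdown point $1/2$~\cite{ZJS20} are natural substitutes for it.

\paragraph{Logarithmic factors.}
We made no attempt to optimize the powers of $L$ or the dependence on $\gamma$. When $r/\ell$ exceeds a large power of $L$, the factor $L^4$ in the error can be moved into the size by increasing $\ell$. Finding the trade-off up to constant factors remains open.

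\begin{thebibliography}{99}\small

\bibitem{AM07} D.~Achlioptas and F.~McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 2007.

\bibitem{ACH13} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 2013.

\bibitem{CGL83} T.~F. Chan, G.~H. Golub, and R.~J. LeVeque. Algorithms for computing the sample variance: analysis and recommendations. \emph{Amer. Statist.}, 1983.

\bibitem{CW09} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.

\bibitem{CNW16} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016.

\bibitem{DIIM04} M.~Datar, N.~Immorlica, P.~Indyk, and V.~S. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{SoCG}, 2004.

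\bibitem{DS92} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 1992.

\bibitem{DKK16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.

\bibitem{DKK17} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Being robust (in high dimensions) can be practical. In \emph{ICML}, 2017.

\bibitem{DKPP22} I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas. Streaming algorithms for high-dimensional robust statistics. In \emph{ICML}, 2022. arXiv:2204.12399.

\bibitem{GLPW16} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 2016.

\bibitem{LRV16} K.~A. Lai, A.~B. Rao, and S.~Vempala. Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.

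\bibitem{Lep90} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 1990.

\bibitem{Lib13} E.~Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.

\bibitem{LM19} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.

\bibitem{MG82} J.~Misra and D.~Gries. Finding repeated elements. \emph{Sci. Comput. Program.}, 1982.

\bibitem{PX24} E.~Price and Z.~Xun. Spectral guarantees for adversarial streaming PCA. In \emph{FOCS}, 2024. arXiv:2408.10332.

\bibitem{SCV18} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.

\bibitem{TP16} P.~Tang and J.~M. Phillips. The robustness of estimator composition. In \emph{NIPS}, 2016. arXiv:1609.01226.

\bibitem{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

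\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ZJS20} B.~Zhu, J.~Jiao, and J.~Steinhardt. Robust estimation via generalized quasi-gradients. arXiv:2005.14073, 2020.

\end{thebibliography}
\end{document}
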